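\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\nsp}[1]{\lVert #1\rVert_{\mathrm{sp}}}
\newcommand{\nfr}[1]{\lVert #1\rVert_{\mathrm{Fr}}}

\begin{document}
\title{Small Adversarial Perturbations Survive Training\\ Beyond the Lazy Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random neural networks with input dimension $N$ have adversarial examples at $\ell_2$-distance of order $\|x\|/\sqrt N$ from the input $x$. Much less is known once the network is trained, especially if it is deep. We consider networks of constant depth and polynomial width, with ReLU or a smooth activation, that are fully connected or convolutional with two fully connected hidden layers on top. We prove that with high probability over the initialization, \emph{all} weights within a constant Frobenius distance of it are vulnerable. Namely, at most points of any input distribution smoothed by Gaussian noise, a perturbation of length $O(r\|x\|/\sqrt N)$ moves the output by $r$ in either direction, for all $1\le r\le N^{1/10}$. Both the length of the perturbation and the radius in weight space are optimal up to constants. The result covers any training method that stays in this ball, including adversarial training with unlimited data. The main tool is a planting argument that gives a failure probability exponentially small in the square of the width.
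\end{abstract}

\section{Introduction}
Take a picture that a neural network classifies correctly. It is usually possible to alter its pixels so slightly that a person sees no difference, and yet the network changes its answer. The altered picture is called an adversarial example. Such examples were discovered in trained networks by \cite{szegedy}. One prominent explanation is that they are already present at initialization, since a random network has them. This explanation leaves open why training does not remove them. That is the question studied here.

\subsection{Background and related work}
The work \cite{ds} proved that random fully connected ReLU networks of decreasing width have adversarial examples at distance $\tilde O(\|x\|/\sqrt N)$. The restrictions on the width and the activation were relaxed in \cite{bcgt,bbc,mw}, where a single gradient step is shown to suffice. For random convolutional networks, existence was proved in \cite{daniely}. The optimal distance was then obtained by \cite{dm}, for smooth activations and decreasing width. All of these works concern untrained networks. In \cite{bbc} it is asked whether randomly initialized networks remain nearly linear after training, and so keep their adversarial examples.

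The answers we are aware of concern networks with one hidden layer. The closest to our work is \cite{wuma}. It shows that for width $m$ and standard Gaussian weights, a gradient step still succeeds if every neuron moves by $O(1/\sqrt m)$. The whole parameter vector then moves by $O(1)$, and so does the output. The work \cite{db} shows, for quadratic targets, that linearized (``lazy'' \cite{cob}) models inherit a large gradient from their initialization. The works \cite{vys,fvbs,myv} prove non-robustness of trained networks for nearly orthogonal, clustered, or low-dimensional data. In the other direction, \cite{gao,zhang} find networks near initialization that are robust on a finite training set.

Two general arguments do apply to deep trained networks. The law of robustness \cite{bs} bounds the Lipschitz constant from below when a model fits noisy labels with too few parameters. Isoperimetry \cite{fff,fgcc} gives adversarial examples for any classifier that errs with non-negligible probability under random noise. The second argument takes the error probability as a hypothesis. We will prove a lower bound on it.

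\subsection{Our contribution}
We show that deep networks keep their adversarial examples throughout a large neighborhood of the initialization. For a fully connected network of width $m$ with standard Gaussian weights, the parameter vector may move by $c\sqrt m$ in any direction, compared to $O(1)$ in \cite{wuma}. In the usual Xavier scaling, this lets each square weight matrix move by a constant in Frobenius norm. It is the scale at which the hidden representations can change by a constant fraction of their norm. It is also the largest possible scale, because a move of length $(1+o(1))\sqrt m$ erases the output layer.

Such a move can change the output by order $\sqrt m$, whereas the initial output is of order $1$. So the trained function is not a small perturbation of the random one, and we neither linearize it nor show that it is nearly linear in the input. We show instead that under input noise its output has tails at least as heavy as a Gaussian's. Nothing is assumed about the labels, the loss, the number of samples or the algorithm.

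The result has several limitations. The input carries Gaussian noise, of an arbitrarily small constant level. The length needed to change the \emph{sign} of the output grows linearly with the size of the output. The last two hidden layers must be fully connected, unlike in \cite{dm}. Finally, we do not claim that a gradient step finds the perturbation, although a black-box algorithm does (see Section~\ref{sec:results}).

\subsection{Paper organization}
Section~\ref{sec:prem} describes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:sketch} outlines the argument. Section~\ref{sec:features} collects the properties of the initialization that we need. Section~\ref{sec:planting} contains the planting argument, which is the core of the paper. Section~\ref{sec:main} completes the proofs.

\section{Preliminaries}\label{sec:prem}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.

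\subsection{Architecture}
The network has $t\ge2$ hidden layers of sizes $N_1,\dots,N_t$, and input dimension $N:=N_0$. Layer $\ell$ comes with a finite group $G_\ell$, not necessarily abelian, and offsets $g_{\ell,1},\dots,g_{\ell,k_\ell}\in G_\ell$. It has $d'_\ell$ input channels and $d_\ell$ output channels, so $N_{\ell-1}=|G_\ell|d'_\ell$ and $N_\ell=|G_\ell|d_\ell$. We view its input and output as vector-valued functions on $G_\ell$, and set
\[
(\Lambda_\ell h)(g)=\frac1{\sqrt{k_\ell d'_\ell}}\sum_{i=1}^{k_\ell}W_{\ell,i}\,h(g_{\ell,i}g),\qquad W_{\ell,i}\in\R^{d_\ell\times d'_\ell}.
\]
A fully connected layer is the case $|G_\ell|=k_\ell=1$, and then we write $W_\ell$ for its matrix. Layers $t-1$ and $t$ are fully connected, of width $m$. Given the parameters $\theta=((W_{\ell,i}),u)$ with $u\in\R^m$, the network computes
\[
h^{(0)}=x,\qquad z^{(\ell)}=\Lambda_\ell h^{(\ell-1)},\qquad h^{(\ell)}=\sigma(z^{(\ell)}),\qquad H_\theta(x)=\frac1{\sqrt m}\langle u,h^{(t)}\rangle,
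\]
and predicts $\sign(H_\theta(x))$. For an arbitrary constant $p\ge1$, we assume
\[
k_\ell\le p,\qquad N_{\ell-1}\le pN_\ell\quad(\ell\in[t]),\qquad m\le N^p.
\]
In particular, $N_\ell\le p^tm$ for all $\ell\ge0$. Let $d_{\min}=\min_{\ell\in[t]}d_\ell$. For a fully connected network, this is the smallest hidden width. The number of channels of the input itself is not restricted.

The activation $\sigma$ is continuous, and is twice differentiable on $\R\setminus\{0\}$ with bounded first and second derivatives. It is neither affine nor even. ReLU, leaky ReLU, ELU, GELU, softplus and $\tanh$ all qualify. We put $\sigma'(0)=0$, and note that for all $z,y\in\R$,
\begin{equation}\label{eq:gate}
|\sigma'(z+y)-\sigma'(z)|\le\|\sigma''\|_\infty|y|+2\|\sigma'\|_\infty\mathbf 1\{|z|\le|y|\}.
\end{equation}

We fix a noise level $\nu\in(0,1]$ and an error level $\delta\in(0,1)$. A \emph{constant} may depend on $\sigma,t,p,\nu,\delta$ and on nothing else. We always assume that $N$ and $d_{\min}$ exceed a large constant, and $o(1)$ refers to $\min\{N,d_{\min}\}\to\infty$.

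\subsection{Initialization of the network and distance from it}
All entries of the initial parameter vector $\theta_0$ are iid $\cN(0,1)$. Together with the normalizing factors above, this is the Xavier initialization. We measure parameter vectors in two norms:
\[
\nsp\theta=\max\Big\{\max_{\ell,i}\frac{\|W_{\ell,i}\|}{\sqrt{d_\ell}},\ \frac{\|u\|}{\sqrt m}\Big\},\qquad
\nfr\theta^2=\sum_{\ell,i}\frac{\|W_{\ell,i}\|_F^2}{d_\ell}+\frac{\|u\|^2}m .
\]
On a square fully connected layer, these are the spectral and Frobenius norms of $\Lambda_\ell$. Clearly
\begin{equation}\label{eq:norms}
\nsp\theta\le\nfr\theta\le\|\theta\|/\sqrt{d_{\min}}.
\end{equation}

\subsection{Probabilistic tools}
We use the following standard facts. Those without a reference can be found in \cite{blm,vershynin}. Here $\xi$ is a standard Gaussian vector.
\begin{enumerate}
\item[(F1)] If $F$ is $L$-Lipschitz, then $\Var F(\xi)\le L^2$ and $\Pr[|F(\xi)-\E F(\xi)|\ge s]\le2e^{-s^2/(2L^2)}$. A standard Gaussian $d\times d'$ matrix $W$ has $\E\|W\|\le\sqrt d+\sqrt{d'}$.
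\item[(F2)] (Isoperimetry.) If $\Pr[\xi\in A]\ge q$, then $\Pr[\operatorname{dist}(\xi,A)\ge\sqrt{2\log(1/q)}+s]\le e^{-s^2/2}$.
\item[(F3)] (Matrix Chernoff \cite{tropp}.) Let $\Sigma$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$. If $s\ge8\|\E\Sigma\|$, then $\Pr[\|\Sigma\|\ge s]\le me^{-s/R}$.
\item[(F4)] (Bernstein.) Let $V$ be a sum of independent variables in $[0,R]$, and let $v=\E V$. Then $\Pr[V\ge v+a]\le e^{-a^2/(2R(v+a))}$ and $\Pr[V\le v-a]\le e^{-a^2/(2Rv)}$. Taking $a=s(2\sqrt v\pm s)$ gives $\Pr[|\sqrt V-\sqrt v|\ge s]\le2e^{-s^2/(2R)}$.
\item[(F5)] (Dual Sudakov inequality \cite[Section 3.3]{lt}.) Let $\|\cdot\|_*$ be any norm. Every subset of the Euclidean ball of radius $R$ contains an $\epsilon$-net of itself with respect to $\|\cdot\|_*$, of size at most $\exp(C_0(R\,\E\|\xi\|_*/\epsilon)^2)$. Here $C_0$ is universal.
\item[(F6)] (Donsker--Varadhan.) For probability measures $P,Q$ and a bounded function $T$, we have $\E_PT\le\KL(P\|Q)+\log\E_Qe^T$.
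\end{enumerate}
We also use the following property of the Hermite polynomials $\mathrm{He}_j$ (see e.g.\ \cite{dfs}).
\begin{enumerate}
\item[(F7)] If $\xi,\xi'$ are jointly Gaussian standard variables with correlation $\rho$, then $\E[\mathrm{He}_j(\xi')\mid\xi]=\rho^j\mathrm{He}_j(\xi)$. Hence, if $|\psi|\le1$ and $\psi$ is orthogonal in $L^2(\cN(0,1))$ to all polynomials of degree less than $k$, then $|\E\psi(\xi)\psi(\xi')|\le|\rho|^k$.
\end{enumerate}

\section{Results}\label{sec:results}
Let $r(\theta)=\max\{1,\nfr{\theta-\theta_0}\}$. We say that $\theta$ is \emph{$C$-vulnerable at $x$} if for every $r$ with $r(\theta)\le r\le N^{1/10}$ there are $x^-,x^+$ such that
\[
\|x^\pm-x\|\le Cr,\qquad H_\theta(x^-)\le H_\theta(x)-r,\qquad H_\theta(x^+)\ge H_\theta(x)+r.
\]

\begin{theorem}\label{thm:main}
There are constants $c\in(0,1)$ and $C$ such that the following holds. Fix $x_*\in\R^N$ with $\|x_*\|\le\sqrt N$, and let $X\sim\cN(x_*,\nu^2I_N)$. With probability at least $1-e^{-cd_{\min}}$ over $\theta_0$, every $\theta$ with $\nsp{\theta-\theta_0}\le c$ satisfies
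\[
\Pr_X[\theta\text{ is $C$-vulnerable at }X]\ge1-\delta.
\]
\end{theorem}

The main case is $\nfr{\theta-\theta_0}\le c$. Then the spectral condition holds by \eqref{eq:norms}, and $r(\theta)=1$. Take $r=1+|H_\theta(X)|$, and assume that this is at most $N^{1/10}$. Since $\|X\|=\Theta(\sqrt N)$ with high probability, we obtain a point $X'$ with
\[
\sign(H_\theta(X'))\ne\sign(H_\theta(X)),\qquad\|X'-X\|=O\Big((1+|H_\theta(X)|)\frac{\|X\|}{\sqrt N}\Big).
\]
For outputs of order $1$, this is the distance that \cite{bbc,dm} obtain for untrained networks. The theorem also allows updates of high rank whose Frobenius norm is a small power of $N$, at a proportional cost in the length of the perturbation.

Theorem~\ref{thm:main} follows from a lower bound on the tails of the output.

\begin{theorem}\label{thm:tails}
There are constants $c\in(0,1)$ and $C$ such that for $x_*$ and $X$ as above, the following holds with probability at least $1-e^{-cd_{\min}}$. For every $\theta$ with $\nsp{\theta-\theta_0}\le c$, every $r\in[r(\theta),N^{1/10}]$ and every $\alpha\in\R$,
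\[
\Pr_X[H_\theta(X)\le\alpha]\ge\delta\quad\Longrightarrow\quad\Pr_X[H_\theta(X)\le\alpha-r]\ge e^{-Cr^2}.
\]
The same holds for $-H_\theta$.
\end{theorem}

In both theorems $\theta$ is chosen after $\theta_0$ and $x_*$, so it may be the result of any training procedure.

\begin{corollary}\label{cor}
Let $c,C$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Let $x_*$ be drawn from any fixed distribution on the ball of radius $\sqrt N$. With probability at least $1-e^{-cd_{\min}}/\delta$, every $\theta$ with $\nsp{\theta-\theta_0}\le c$ is $C$-vulnerable at $X$ with probability at least $1-2\delta$ over $(x_*,X)$.
\item Suppose that $d_{\min}\ge C'N\log N$ for a large constant $C'$. With probability at least $1-e^{-cd_{\min}/2}$, the conclusion of Theorem~\ref{thm:main} holds for all $\|x_*\|\le\sqrt N$ simultaneously, with $2\delta$ in place of $\delta$.
\item Let $(\theta_s)_{s\ge0}$ be the gradient flow of a continuously differentiable objective $\cL\ge0$. More generally, let it be any absolutely continuous path with $\int_0^T\|\dot\theta_s\|^2ds\le\cL(\theta_0)$. If $T\cL(\theta_0)\le c^2d_{\min}$, then all of the above applies to $\theta_T$, with $r(\theta_T)=1$.
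\end{enumerate}
\end{corollary}

The objective in item 3 may be an adversarial loss over the entire population. If its initial value is $O(1)$, the vulnerability lasts for a training time linear in $d_{\min}$.

\paragraph{Optimality.}
The constant $c$ cannot exceed $1+o(1)$, since setting $u=0$ gives a constant function at distance $\|u\|/\sqrt m$ from $\theta_0$. The length $Cr$ cannot be improved even at $\theta=\theta_0$. Indeed, condition on the hidden layers. By Lemma~\ref{lem:lip} below, with high probability $v\mapsto H_{\theta_0}(x+v)$ is a Gaussian process whose increments have standard deviation at most $L\|v-v'\|/\sqrt N$. The Sudakov--Fernique inequality then gives $\E\sup_{\|v\|\le R}(H_{\theta_0}(x+v)-H_{\theta_0}(x))\le LR$.

\paragraph{Finding the perturbation.}
Suppose that $\Pr_X[|H_\theta(X)|\le r-1]\ge\delta$ for some $r$ in the range of Theorem~\ref{thm:tails}. Then each of the two labels has probability at least $e^{-Cr^2}$. Given a membership oracle for a set of Gaussian measure $q$, the algorithm of \cite{bemn} moves most Gaussian samples into the set by a distance $O(\sqrt{\log(1/q)})$, in expected time $\mathrm{poly}(N/q)$. So an attacker who knows $x_*$ and $\nu$, and can query labels, changes the label of most $X$ by a perturbation of length $O(r)$ in expected time $\mathrm{poly}(N,e^{r^2})$.

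\section{Proof sketch}\label{sec:sketch}
By isoperimetry, a typical $X$ is within distance $O(r)$ of any set of probability $e^{-Cr^2}$. This is the argument of \cite{fgcc}, and a similar step appears in \cite{daniely}. It reduces Theorem~\ref{thm:main} to Theorem~\ref{thm:tails}. We outline the proof of the latter for a constant $r$. Call a network \emph{flat} if it violates the tail bound.

\subsection{Reduction to a fixed update}
Rounding the weights to precision $1/\sqrt m$ in the norm $\nsp\cdot$ changes the output by $O(1)$. At this precision, the ball $\nfr\Delta\le c$ has a net of size $\exp(O(c^2m^2))$. We would therefore like to show that for a fixed $\Delta$, the network $\theta_0+\Delta$ is flat with probability $\exp(-\Omega(m^2))$. As stated this is false, because it is far more likely that $u$ is tiny. We show that it becomes true after intersecting with a single likely event $\cG$ that does not depend on $\Delta$.

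\subsection{Planting}
Write $W_t=Y+Z$ with independent Gaussian $Y$ and $Z$, and fix everything except $Z$. Let $A$ be the set of those $Z$ for which $\cG$ holds and the network is flat. Draw $Z$ from $A$, and draw inputs $X_1,\dots,X_n$, where $n$ is a small multiple of $m^2$. For each $i$, add to $Z$ a random multiple of a rank-one matrix $a(X_i)e(X_i)^\top$, designed to shift the output at $X_i$. These matrices are nearly orthogonal, so the output at other inputs is hardly affected.

The network was flat, so many of the $X_i$ now have exceptionally low outputs. Each such point witnesses about $Cr^2$ units of relative entropy with respect to an independent Gaussian matrix. The shift accounts for only $O(r^2)$ units per point, with a constant that does not depend on $C$. The rest must come from the conditioning on $A$. Hence $\log(1/\Pr[A])=\Omega(m^2)$.

Comparison with a planted model is a familiar device in the study of random constraint satisfaction \cite{ac}. The vectors $a$ and $e$ are built from Hermite components of high degree, in the spirit of \cite{dfs}. That one $m\times m$ layer can control the output at nearly $m^2$ inputs was shown, in the context of memorization, by \cite{bam}.

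\subsection{Removing the bias}
The claim that other inputs are hardly affected needs a correction. At a fresh input, planting adds small Gaussian noise to every pre-activation of layer $t$. As $\sigma$ is not linear, this creates a bias in each neuron, and for an arbitrary $Z\in A$ these biases could add up to order $\sqrt m$. We therefore plant only in a random half of the neurons. The other half serves as a control group, from which the total bias can be estimated up to a small constant and subtracted. This step uses only that $\sigma$ is Lipschitz, which is why ReLU causes no difficulty.

\section{Features of the initial network}\label{sec:features}
Fix $x_*$. Let $\cB$ be the ball of radius $3\sqrt N$ around the origin, and let $\mu$ be the image of $\cN(x_*,\nu^2I_N)$ under the nearest-point projection onto $\cB$. By (F1), the projection moves a sample with probability at most $2e^{-N/2}$. Since $\mu$ is a $1$-Lipschitz image of a standard Gaussian, the concentration bounds in (F1) hold for $\mu$ too. In this section and the next, $X,X',X_1,X_2,\dots$ are independent samples from $\mu$.

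We call a probability \emph{negligible} if it is at most $\exp(-N^\kappa)$ for some fixed $\kappa>1/4$ and all large $N$. A sum of polynomially many negligible terms is negligible. We write $\phi^\theta_\ell=h^{(\ell)}/\sqrt{N_\ell}$ for the normalized layers, and $\phi_\ell=\phi_\ell^{\theta_0}$. We write $u^\theta$ for the output weights of $\theta$, and $z^\theta=z^{(t)}=W_t\phi^\theta_{t-1}$ for its last pre-activation.

\subsection{Norms and variances}
Let $L_0=2+\sqrt p$. By (F1), $\nsp{\theta_0}\le L_0$ with probability $1-o(1)$.

\begin{lemma}\label{lem:lip}
There is a constant $L\ge\max\{L_0+1,\|\sigma'\|_\infty\}$ such that for all $\theta,\theta'$ with $\nsp\theta,\nsp{\theta'}\le L_0+1$, all $x,x'\in\cB$ and all $0\le\ell\le t$,
\begin{gather*}
\|\phi^\theta_\ell(x)\|\le L,\qquad\|\phi^\theta_\ell(x)-\phi^\theta_\ell(x')\|\le\frac{L\|x-x'\|}{\sqrt N},\qquad\|\phi^\theta_\ell(x)-\phi^{\theta'}_\ell(x)\|\le L\nsp{\theta-\theta'},\\
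\|z^\theta(x)-z^{\theta'}(x)\|\le L\sqrt m\,\nsp{\theta-\theta'},\qquad|H_\theta(x)-H_{\theta'}(x)|\le L\sqrt m\,\nsp{\theta-\theta'}.
\end{gather*}
The bounds on $\phi_\ell^\theta$ use only the first $\ell$ layers, and the second one holds on all of $\R^N$.
\end{lemma}
\begin{proof}
Let $\bar\Lambda_\ell=\sqrt{N_{\ell-1}/N_\ell}\,\Lambda_\ell$, so that $z^{(\ell)}/\sqrt{N_\ell}=\bar\Lambda_\ell\phi^\theta_{\ell-1}$. This operator is linear in $\theta$. Translations are isometries, so $\|\bar\Lambda_\ell\|\le(k_\ell d_\ell)^{-1/2}\sum_i\|W_{\ell,i}\|\le\sqrt p\,\nsp\theta$. The map from $z^{(\ell)}/\sqrt{N_\ell}$ to $\phi_\ell^\theta$ is $\|\sigma'\|_\infty$-Lipschitz, and sends $0$ to a vector of norm $|\sigma(0)|$. The claims follow by induction from $\phi^\theta_0(x)=x/\sqrt N$, and from $H_\theta=\langle u^\theta,\phi_t^\theta\rangle$.
\end{proof}

Next we show that the noise in the input reaches every layer.

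\begin{lemma}\label{lem:spread}
There is a constant $\beta_0>0$ such that with probability $1-o(1)$ over $\theta_0$, we have $\E\|\phi_\ell(X)-\E\phi_\ell(X)\|^2\ge\beta_0^2$ for all $0\le\ell\le t$.
\end{lemma}
\begin{proof}
We show by induction that for each $\ell$ there is a constant $\beta>0$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:spread}
\Pr_{X,X',j}\big[|h^{(\ell)}_j(X)-h^{(\ell)}_j(X')|\ge\beta\big]\ge\beta,
\end{equation}
where $j$ is uniform in $[N_\ell]$. This implies that the variance in the lemma is at least $\beta^3/2$. For $\ell=0$ the claim is clear, since before the projection $X_j-X'_j\sim\cN(0,2\nu^2)$.

Fix the first $\ell-1$ layers so that they satisfy the spectral bound $L_0$, and \eqref{eq:spread} holds for $\ell-1$. For $g\in G_\ell$ define the patch $P_g(x)=(k_\ell d'_\ell)^{-1/2}(h^{(\ell-1)}(x)(g_{\ell,i}g))_{i\le k_\ell}$. The pre-activation at position $g$ and channel $j$ is $\langle w_j,P_g(x)\rangle$, where $w_1,\dots,w_{d_\ell}$ are independent standard Gaussian vectors. Let $g$ be uniform, and put $P=P_g(X)$ and $P'=P_g(X')$.

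A uniform coordinate of a uniform patch is, up to scaling, a uniform coordinate of $h^{(\ell-1)}$. Hence $\E\|P\|^2\le L^2$. For the same reason, with probability at least $\beta/2$, the event in \eqref{eq:spread} holds for at least a $\beta/2$ fraction of the coordinates of the patch. By Markov's inequality, with probability at least $\beta/4$ we have
\begin{equation}\label{eq:gram}
\|P-P'\|^2\ge\beta^3/2,\qquad\|P\|^2,\|P'\|^2\le8L^2/\beta.
\end{equation}
Fix such $P,P'$, and let $\xi=\langle w_1,P\rangle$ and $\xi'=\langle w_1,P'\rangle$. We claim that $\Pr[\sigma(\xi)\ne\sigma(\xi')]>0$. If $(\xi,\xi')$ has a density, this holds because $\sigma$ is continuous and not constant. Otherwise, after possibly exchanging the two, $\xi$ has a density and $\xi'=a\xi$ with $-1\le a<1$. An identity $\sigma(y)\equiv\sigma(ay)$ would make $\sigma$ even if $a=-1$, and constant if $|a|<1$. This proves the claim.

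The quantity $\E\min\{1,|\sigma(\xi)-\sigma(\xi')|\}$ is a continuous function of the $2\times2$ Gram matrix of $P,P'$. It is positive on the compact set defined by \eqref{eq:gram}, so it is at least a constant $\kappa_0>0$ there. The variables
\[
Q_j=\E_{X,X',g}\min\{1,|\sigma(\langle w_j,P\rangle)-\sigma(\langle w_j,P'\rangle)|\},\qquad j\in[d_\ell],
\]
are therefore iid in $[0,1]$, with mean at least $\kappa_0\beta/4$. With probability $1-o(1)$ their average is at least $\kappa_0\beta/8$. This gives \eqref{eq:spread} for layer $\ell$, with $\kappa_0\beta/16$ in place of $\beta$.
\end{proof}

Suppose that $\phi_\ell$ satisfies the conclusions of the last two lemmas. Define
\[
\bar\phi_\ell=\E\phi_\ell(X),\quad s_\ell^2=\E\|\phi_\ell(X)\|^2,\quad\beta_\ell^{*2}=\E\|\phi_\ell(X)-\bar\phi_\ell\|^2,\quad
\hat\phi_\ell(x)=\frac{\phi_\ell(x)-\bar\phi_\ell}{\max\{\|\phi_\ell(x)-\bar\phi_\ell\|,\beta_0/2\}}.
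\]
Note that $\beta_0\le\beta^*_\ell\le s_\ell\le L$.

\begin{lemma}\label{lem:dir}
The map $\hat\phi_\ell$ is $O(N^{-1/2})$-Lipschitz. Except with negligible probability over $X,X'$, we have $\|\hat\phi_\ell(X)\|=1$, and each of
\[
\|\phi_\ell(X)\|-s_\ell,\qquad\langle\hat\phi_\ell(X),\phi_\ell(X)\rangle-\beta^*_\ell,\qquad\langle\hat\phi_\ell(X),\hat\phi_\ell(X')\rangle
\]
is $O(N^{-1/4})$ in absolute value.
\end{lemma}
\begin{proof}
We omit the index $\ell$. The map $y\mapsto y/\max\{\|y\|,\beta_0/2\}$ is $2/\beta_0$ times the projection onto a ball, which gives the first claim. The functions $\|\phi\|$, $\|\phi-\bar\phi\|$ and $\langle\phi-\bar\phi,v\rangle$, for a fixed $\|v\|\le L$, are $O(N^{-1/2})$-Lipschitz. By (F1), they are within $O(N^{-1/4})$ of $s$, $\beta^*$ and $0$ respectively, except with probability $e^{-\Omega(\sqrt N)}$. Apply this with $v=\hat\phi(X')$ and with $v=\bar\phi$. To conclude, note that if $\|\phi-\bar\phi\|\ge\beta_0/2$, then $\langle\hat\phi,\phi\rangle=\|\phi-\bar\phi\|+\langle\phi-\bar\phi,\bar\phi\rangle/\|\phi-\bar\phi\|$.
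\end{proof}

\subsection{Test functions of high degree}
Let $k=\lceil20p\rceil+2$ and $\cK=\{(s,\beta):\beta_0/2\le\beta\le s\le L\}$. A \emph{test function} is a smooth, compactly supported $\psi:\R\to[-1,1]$ that is orthogonal in $L^2(\cN(0,1))$ to all polynomials of degree less than $k$. For $\varrho\in\{\sigma,\sigma'\}$ and $(s,\beta)\in\cK$, let
\[
I_\varrho(\psi;s,\beta)=\E\,\psi(\xi)\varrho(\xi'),
\]
where $(\xi,\xi')$ is a centered Gaussian pair with variances $1$ and $s^2$ and covariance $\beta$. By dominated convergence, this is continuous in $(s,\beta)$, and hence uniformly continuous on $\cK$.

\begin{lemma}\label{lem:test}
There are a constant $\kappa>0$ and a finite set $\Psi$ of test functions, depending only on the constants of the model, such that for all $\varrho\in\{\sigma,\sigma'\}$ and $(s,\beta)\in\cK$, some $\psi\in\Psi$ has $I_\varrho(\psi;s,\beta)\ge4\kappa$.
\end{lemma}
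\begin{proof}
By compactness, it suffices to find for each $\varrho$ and $(s,\beta)$ one test function with $I_\varrho>0$. Since $\sigma$ is Lipschitz and not affine, $\varrho(s\,\cdot)$ is not almost everywhere equal to a polynomial. Let $\bar\varrho(y)=\E[\varrho(\xi')\mid\xi=y]$. By (F7), its $j$th Hermite coefficient is $(\beta/s)^j$ times that of $\varrho(s\,\cdot)$, so $\bar\varrho$ is not a polynomial either. Its $k$th distributional derivative is thus nonzero. That is, $\int\chi^{(k)}(y)\bar\varrho(y)\,dy\ne0$ for some smooth compactly supported $\chi$. Take $\psi$ to be a suitable multiple of $\chi^{(k)}(y)e^{y^2/2}$. It is a test function by integration by parts.
\end{proof}

\subsection{The good event}
We generate the initial matrix of layer $t$ as $W_t=Y+Z$, where $Y$ and $Z$ have independent $\cN(0,1/2)$ entries. Let $\omega$ consist of $Y$, $u$ and the first $t-1$ layers of $\theta_0$. In the next lemma, (G3) says that the matrices $a(X)e(X)^\top$ are spread over order $m^2$ directions. Property (G4) says that adding $a(x)e(x)^\top$ to $W_t$ raises the output at $x$, in every network near $\theta_0$.

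\begin{lemma}\label{lem:good}
There are a constant $\eta\in(0,1)$ and maps $a,e:\cB\to\R^m$, determined by $\omega$, such that the following event $\cG$ has probability $1-o(1)$.
\begin{enumerate}
\item[(G1)] $\nsp{\theta_0}\le L_0$.
\item[(G2)] $\|a(x)\|_\infty,\|e(x)\|_\infty\le m^{-1/2}$ for all $x\in\cB$, and $e$ is $O(N^{-1/2})$-Lipschitz.
\item[(G3)] For all unit vectors $v,v'\in\R^m$,
\[
\E\langle e(X),v\rangle^2\le2/m,\qquad\E\big[\langle a(X),v'\rangle^2\langle e(X),v\rangle^2\big]\le3/m^2.
\]
\item[(G4)] There is a set $\cR\subset\cB$ with $\mu(\cR)\ge1-\delta/2$ such that for all $x\in\cR$, all $\theta$ with $\nsp{\theta-\theta_0}\le\eta$, and all $y\in\R^m$ with $\|y\|\le\eta\sqrt m$,
\[
\langle e(x),\phi^\theta_{t-1}(x)\rangle\ge\kappa,\qquad\frac1{\sqrt m}\sum_{j=1}^ma_j(x)\,u^\theta_j\,\sigma'(z^\theta_j(x)+y_j)\ge\kappa.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Whenever we condition on some of the layers, we assume that they satisfy the spectral bound $L_0$ and the conclusion of Lemma~\ref{lem:spread}. This discards an event of probability $o(1)$, on which any map left undefined is set to $0$. By Lemma~\ref{lem:test}, choose $\psi,\tilde\psi\in\Psi$ with
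\[
I_\sigma(\psi;s_{t-2},\beta^*_{t-2})\ge4\kappa,\qquad I_{\sigma'}(\tilde\psi;s_{t-1},\beta^*_{t-1}/\sqrt2)\ge4\kappa.
\]
The first choice depends only on the first $t-2$ layers, and the second only on the first $t-1$. Let $V_l$ and $Y_j$ denote the rows of $W_{t-1}$ and $Y$, and define
\[
e_l(x)=\frac1{\sqrt m}\psi(\langle V_l,\hat\phi_{t-2}(x)\rangle),\qquad a_j(x)=\frac{\sign(u_j)}{\sqrt m}\tilde\psi(\sqrt2\langle Y_j,\hat\phi_{t-1}(x)\rangle).
\]
We have already seen that (G1) is likely. Property (G2) follows from Lemma~\ref{lem:dir} and $\|W_{t-1}\|\le L_0\sqrt m$.

\medskip\noindent\emph{Proof of (G3).}
For $l\ne l'$ let $\Gamma_{ll'}=m\,\E_X[e_l(X)e_{l'}(X)]$. Condition on the first $t-2$ layers. The rows $V_l$ and $V_{l'}$ are independent, so by (F7) and Lemma~\ref{lem:dir},
\[
\E\,\Gamma_{ll'}^2=\E_{X,X'}\Big[\big(m\,\E_{V_1}[e_1(X)e_1(X')]\big)^2\Big]=O(N^{-k/2})\le m^{-10}.
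\]
For $j\ne j'$ and arbitrary $l,l'$, let $\Gamma_{jj'll'}=m^2\,\E_X[a_ja_{j'}e_le_{l'}(X)]$. Condition on $u$ and the first $t-1$ layers, and use $m|e_le_{l'}|\le1$. The same computation with the rows $Y_j,Y_{j'}$ gives $\E\,\Gamma^2_{jj'll'}\le m^{-10}$. By Markov's inequality and a union bound, with probability $1-o(1)$ all the $\Gamma$'s are at most $m^{-2}$ in absolute value. For unit vectors $v,v'$ we then get
\begin{align*}
\E\langle e,v\rangle^2&\le m^{-1}+m^{-3}\|v\|_1^2\le2/m,\\
\E\big[\langle a,v'\rangle^2\langle e,v\rangle^2\big]&\le m^{-1}\E\langle e,v\rangle^2+m^{-4}\|v'\|_1^2\|v\|_1^2\le3/m^2.
\end{align*}

\noindent\emph{Proof of (G4).}
Write $z=z^{\theta_0}$. Let $\cR$ be the set of $x\in\cB$ that satisfy
\begin{equation}\label{eq:R}
\langle e(x),\phi_{t-1}(x)\rangle\ge2\kappa,\quad\frac1{\sqrt m}\sum_ja_j(x)u_j\sigma'(z_j(x))\ge2\kappa,\quad\#\{j:|z_j(x)|\le\sqrt\eta\}\le\frac{4\sqrt\eta}{\beta_0}m.
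\end{equation}
Condition on the first $t-2$ layers, and let $x$ satisfy the one-point conclusions of Lemma~\ref{lem:dir} for $\ell=t-2$. The first quantity in \eqref{eq:R} is an average of $m$ iid variables of bounded variance. Their mean is
\[
I_\sigma\big(\psi;\|\phi_{t-2}(x)\|,\langle\hat\phi_{t-2}(x),\phi_{t-2}(x)\rangle\big)\ge4\kappa-o(1).
\]
Next condition on the first $t-1$ layers, and let $x$ satisfy the same conclusions for $\ell=t-1$. The second quantity is again such an average, with mean
\[
\E|u_1|\cdot I_{\sigma'}\big(\tilde\psi;\|\phi_{t-1}(x)\|,\langle\hat\phi_{t-1}(x),\phi_{t-1}(x)\rangle/\sqrt2\big)\ge\sqrt{2/\pi}\,(4\kappa-o(1))\ge3\kappa.
\]
Also, the $z_j(x)$ are iid centered Gaussians with standard deviation at least $\beta_0/2$, so each lies in $[-\sqrt\eta,\sqrt\eta]$ with probability at most $2\sqrt\eta/\beta_0$. By Chebyshev's inequality, for any constant $\eta$, each condition in \eqref{eq:R} fails with probability $o(1)$. Fubini's theorem and Markov's inequality give $\mu(\cR)\ge1-\delta/2$ with probability $1-o(1)$.

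Now assume (G1), and let $x,\theta,y$ be as in (G4). By Lemma~\ref{lem:lip}, the first quantity in (G4) is at least $2\kappa-L\eta$. The vector $y'=z^\theta(x)-z(x)+y$ has norm at most $(L+1)\eta\sqrt m$. Hence
\[
\#\{j:|z_j(x)|\le|y'_j|\}\le4\sqrt\eta\,m/\beta_0+\|y'\|^2/\eta=O(\sqrt\eta\,m).
\]
By \eqref{eq:gate}, $\|\sigma'(z(x)+y')-\sigma'(z(x))\|=O(\eta^{1/4}\sqrt m)$. So the second quantities in (G4) and in \eqref{eq:R} differ by at most
\[
\frac1m\Big(L\sqrt m\,\|u^\theta-u\|+\|u\|\cdot O(\eta^{1/4}\sqrt m)\Big)=O(\eta^{1/4}).
\]
The implicit constants do not depend on $\eta$, so (G4) holds when $\eta$ is a small enough constant.
\end{proof}

\section{Flat networks are exponentially rare}\label{sec:planting}
A function $F:\cB\to\R$ is \emph{$(r,K)$-flat} if there is $\alpha\in\R$ such that
\begin{equation}\label{eq:flat}
\mu(F\le\alpha)\ge\delta\qquad\text{and}\qquad\mu(F\le\alpha-r)\le e^{-Kr^2}.
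\end{equation}

\begin{theorem}\label{thm:rare}
There are constants $K,c_1>0$ such that for every fixed $\Delta$ with $\nsp\Delta\le\eta$ and every $r\in[1,N^{1/9}]$,
\[
\Pr\big[\cG\text{ holds and }H_{\theta_0+\Delta}\text{ is $(r,K)$-flat}\big]\le e^{-c_1m^2}.
\]
\end{theorem}

We prove the bound conditionally on $\omega$. Let $\gamma$ be the law of $Z$, and let $A$ be the set of $Z$ for which the event in the theorem occurs. We may assume $\gamma(A)>0$, so that (G2) and (G3) hold. Let $\theta=\theta_0+\Delta$, let $\Delta_t$ be the block of $\Delta$ in layer $t$, and write
\[
h=\phi^\theta_{t-1},\qquad w=u^\theta/\sqrt m,\qquad z^Z(x)=(Y+\Delta_t+Z)h(x),\qquad F_Z(x)=\langle w,\sigma(z^Z(x))\rangle.
\]
Thus $F_Z=H_\theta$. Neither $h$ nor $w$ depends on $Z$, and $\|h(x)\|,\|w\|\le L$.

We will choose $K$ first, and then a small constant $\tau>0$. Set
\[
\lambda=8r/\kappa^2,\qquad n=\lfloor\tau^2m^2/\lambda^2\rfloor.
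\]
Note that $\lambda=O(N^{1/9})=o(\sqrt m)$. Draw, all independently, points $X_1,\dots,X_n\sim\mu$, coefficients $\zeta_1,\dots,\zeta_n\sim\cN(0,1)$, and uniform signs $\varepsilon_1,\dots,\varepsilon_m$. Let $S=\{j:\varepsilon_j=1\}$ and
\[
M=\lambda\sum_{i=1}^n\zeta_i\,a(X_i)e(X_i)^\top.
\]
Let $M_S$ be $M$ with the rows outside $S$ set to zero. The planted matrix is $Z+M_S$.

We now define the correction for the bias. For $z\in\R$, $v\ge0$ and $\xi\sim\cN(0,1)$, let $b(z,v)=\E\sigma(z+\sqrt v\,\xi)-\sigma(z)$. Then
\begin{equation}\label{eq:b}
b(z,0)=0,\qquad|b(z,v)-b(z,v')|\le L|\sqrt v-\sqrt{v'}|.
\end{equation}
For $x\in\cB$ and $j\in[m]$, let
\[
\bar v_j(x)=\lambda^2n\,\E_X\Big[a_j(X)^2\langle e(X),h(x)\rangle^2\,\mathbf 1\{|\langle e(X),h(x)\rangle|\le N^{-1/4}\}\Big].
\]
By (G3), $\bar v_j(x)\le3L^2\tau^2$. For any $m\times m$ matrix $Z'$, define the corrected output
\[
\tilde F_{Z',S}(x)=F_{Z'}(x)-\sum_{j\notin S}w_j\,b\big(z_j^{Z'}(x),\bar v_j(x)\big).
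\]
This function is determined by $(Z',S)$. In particular, it can be evaluated without knowing the points $X_i$.

\subsection{Step 1: A fresh point is not affected}

\begin{lemma}\label{lem:fresh}
Let $C_1=432L^6$. For every fixed matrix $Z$ and every fixed $x\in\cB$,
\[
\Pr\big[|\tilde F_{Z+M_S,S}(x)-F_Z(x)|\ge r\big]\le4e^{-r^2/(C_1\tau^2)}+e^{-N^{1/4}}.
\]
The same holds if one summand is removed from $M$.
\end{lemma}
\begin{proof}
Sums over $i$ range over the $n$ or $n-1$ summands of $M$. Write $z=z^Z(x)$, $\bar v_j=\bar v_j(x)$, $\rho_i=\langle e(X_i),h(x)\rangle$, and
\[
y=Mh(x)=\lambda\sum_i\zeta_i\rho_ia(X_i),\qquad\Sigma=\lambda^2\sum_i\rho_i^2\,\mathbf 1\{|\rho_i|\le N^{-1/4}\}\,a(X_i)a(X_i)^\top,\qquad v_j=\Sigma_{jj}.
\]
We claim that, except with negligible probability over the points $X_i$,
\begin{equation}\label{eq:sample}
\max_i|\rho_i|\le N^{-1/4},\qquad\|\Sigma\|\le24L^2\tau^2,\qquad\max_j|\sqrt{v_j}-\sqrt{\bar v_j}|\le\frac{2\lambda N^{-1/10}}{\sqrt m}.
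\end{equation}
By (G2), $\rho_i$ is an $O(N^{-1/2})$-Lipschitz function of $X_i$. By (G3), $|\E\rho_i|\le L\sqrt{2/m}=O(N^{-1/2})$. So the first bound follows from (F1).

The summands of $\Sigma$ have norm at most $\lambda^2/\sqrt N$, and $\|\E\Sigma\|\le3L^2\tau^2$ by (G3). By (F3), the second bound fails with probability at most $m\exp(-24L^2\tau^2\sqrt N/\lambda^2)=m\exp(-\Omega(N^{5/18}))$.

The summands of $v_j$ lie in $[0,R]$ for $R=\lambda^2/(m\sqrt N)$. Let $s=\lambda N^{-1/10}/\sqrt m$. By (F4), $|\sqrt{v_j}-\sqrt{\E v_j}|\le s$ except with probability $2\exp(-N^{3/10}/2)$. Moreover $|\E v_j-\bar v_j|\le R\le s^2$. This gives the third bound.

Fix points that satisfy \eqref{eq:sample}. Then $y\sim\cN(0,\Sigma)$, independently of $S$. The rows of $Z$ outside $S$ are unchanged, so $\tilde F_{Z+M_S,S}(x)-F_Z(x)=T_1+T_2+T_3$, where
\begin{gather*}
T_1=\sum_{j\in S}w_j\big(\sigma(z_j+y_j)-\sigma(z_j)-b(z_j,v_j)\big),\\
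T_2=\sum_{j\in S}w_j\big(b(z_j,v_j)-b(z_j,\bar v_j)\big),\qquad T_3=\sum_{j=1}^m\varepsilon_jw_j\,b(z_j,\bar v_j).
\end{gather*}
Given $S$, the term $T_1$ has mean zero. It is a Lipschitz function of $(\zeta_i)$ with constant $L\|w\|\|\Sigma\|^{1/2}\le\sqrt{24}L^3\tau$. By (F1), $\Pr[|T_1|\ge r/3]\le2e^{-r^2/(C_1\tau^2)}$. By \eqref{eq:b}, \eqref{eq:sample} and $\|w\|_1\le L\sqrt m$, we have $|T_2|\le2L^2\lambda N^{-1/10}<r/3$. Finally, $T_3$ is a Rademacher sum whose squared coefficients add up to at most $3L^6\tau^2$. By Hoeffding's inequality, $\Pr[|T_3|\ge r/3]\le2e^{-r^2/(C_1\tau^2)}$.
\end{proof}

\subsection{Step 2: A planted point is lowered}

\begin{lemma}\label{lem:planted}
Suppose that $\tau$ is small enough. Let $Z\in A$, let $x$ belong to the corresponding set $\cR$, and let $\zeta\in[-2,-1]$. Then
\[
\Pr\big[\tilde F_{Z+M_S,S}(x)\le F_Z(x)-2r\ \big|\ X_1=x,\ \zeta_1=\zeta\big]\ge1/2.
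\]
\end{lemma}
\begin{proof}
Let $M^-$ be $M$ without its first summand. The conditioning does not affect $(M^-,S)$. Write $z=z^Z(x)$ and $Mh(x)=y^-+y^1$, where
\[
y^-=M^-h(x),\qquad y^1=\lambda\zeta\,\langle e(x),h(x)\rangle\,a(x).
\]
The correction term involves only rows outside $S$. Therefore
\begin{equation}\label{eq:diff}
\tilde F_{Z+M_S,S}(x)-\tilde F_{Z+M^-_S,S}(x)=\sum_{j\in S}D_j=\frac12\sum_{j=1}^mD_j+\frac12\sum_{j=1}^m\varepsilon_jD_j,
\end{equation}
where $D_j=w_j\big(\sigma(z_j+y^-_j+y^1_j)-\sigma(z_j+y^-_j)\big)$.

By (G2), $\|y^1\|_\infty\le2L\lambda/\sqrt m$, and so $\|y^1\|\le2L\lambda\le\eta\sqrt m/2$. By (G2) and (G3), $\E\|y^-\|^2\le2L^2\lambda^2n/m\le2L^2\tau^2m$. For small $\tau$, it follows that $\|y^-\|\le\eta\sqrt m/2$ with probability at least $0.9$. In that case (G4) applies to $y^-+sy^1$ for all $s\in[0,1]$, and
\[
\sum_jD_j=\lambda\zeta\,\langle e(x),h(x)\rangle\int_0^1\sum_ja_j(x)w_j\,\sigma'(z_j+y_j^-+sy^1_j)\,ds\le-\lambda\kappa^2=-8r.
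\]
The signs $\varepsilon_j$ are independent of the $D_j$, and $\sum_jD_j^2\le4L^6\lambda^2/m=o(r^2)$. By Chebyshev's inequality, $|\sum_j\varepsilon_jD_j|\le2r$ with probability at least $0.9$. When both events hold, \eqref{eq:diff} is at most $-3r$. Finally, for small $\tau$, Lemma~\ref{lem:fresh} gives $\tilde F_{Z+M^-_S,S}(x)\le F_Z(x)+r$ with probability at least $0.9$. All three events hold with probability at least $0.7$.
\end{proof}

\subsection{Step 3: Comparing with an independent matrix}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Choose $K\ge100(64/\kappa^4+2)/\delta$ such that $6e^{-K/2}\le\delta/100$. Then choose $\tau$ such that Lemma~\ref{lem:planted} holds and $C_1\tau^2\le1/K$. Let $q=e^{-Kr^2/2}$.

We define two laws for the tuple $((X_i),(\zeta_i),S,Z')$. Under both, the first three components are drawn as above. Under $P$, we draw $Z\sim\gamma(\cdot\mid A)$ independently of them, and set $Z'=Z+M_S$. Under $Q$, we draw $Z'\sim\gamma$ independently of them. Define the rank of the $i$th point, and a test statistic, by
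\[
U_i=\mu\big(\{x:\tilde F_{Z',S}(x)\le\tilde F_{Z',S}(X_i)\}\big),\qquad T=\log(1/q)\cdot\#\{i:U_i\le q\}.
\]

\noindent\emph{Low ranks are rare under $Q$.}
Given $(Z',S)$, the points $X_i$ are iid from $\mu$. So the $U_i$ are independent, and each is at most $q$ with probability at most $q$. Hence
\begin{equation}\label{eq:Q}
\E_Qe^T\le(1+q\cdot q^{-1})^n=2^n.
\end{equation}

\noindent\emph{Low ranks are common under $P$.}
Fix $Z\in A$, let $\alpha$ satisfy \eqref{eq:flat} for $F_Z$, and write $\tilde F=\tilde F_{Z+M_S,S}$. If $\tilde F(x)\le\alpha-2r$, then $F_Z(x)\le\alpha-r$ or $|\tilde F(x)-F_Z(x)|\ge r$. By Lemma~\ref{lem:fresh} and Fubini's theorem,
\[
\E\,\mu(\tilde F\le\alpha-2r)\le5e^{-Kr^2}+e^{-N^{1/4}}\le6q^2,
\]
where we used $r^2\le N^{2/9}=o(N^{1/4})$. So $\mu(\tilde F\le\alpha-2r)\le q$ except with probability $6q\le\delta/100$.

On the other hand, $X_1$ lies in $\cR\cap\{F_Z\le\alpha\}$ with probability at least $\delta/2$. Independently, $\zeta_1\in[-2,-1]$ with probability at least $0.13$. By Lemma~\ref{lem:planted}, $\tilde F(X_1)\le\alpha-2r$ with probability at least $0.03\delta$. It follows that $U_1\le q$ with probability at least $\delta/50$. By symmetry among the points, and after averaging over $Z$,
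\begin{equation}\label{eq:P}
\E_PT\ge K\delta r^2n/100.
\end{equation}

\noindent\emph{The relative entropy.}
The density of $\gamma$ is proportional to $\exp(-\|Z\|_F^2)$. Therefore
\[
\frac{dP}{dQ}=\frac{\mathbf 1\{Z'-M_S\in A\}}{\gamma(A)}\exp\big(\|Z'\|_F^2-\|Z'-M_S\|_F^2\big).
\]
Under $P$, the matrix $M_S$ has mean zero and is independent of $Z$. Also $\E\|M_S\|_F^2\le\lambda^2n$, because $\|a(x)\|,\|e(x)\|\le1$. Thus
\begin{equation}\label{eq:KL}
\KL(P\|Q)=\log\frac1{\gamma(A)}+\E_P\big[2\langle Z,M_S\rangle+\|M_S\|_F^2\big]\le\log\frac1{\gamma(A)}+\lambda^2n.
\end{equation}

Substituting \eqref{eq:Q}, \eqref{eq:P} and \eqref{eq:KL} into (F6), and using $r\ge1$, we obtain
\[
\log\frac1{\gamma(A)}\ge\Big(\frac{K\delta}{100}-\frac{64}{\kappa^4}-1\Big)r^2n\ge r^2n\ge\frac{\tau^2\kappa^4}{128}\,m^2.\qedhere
\]
\end{proof}

\section{Deriving the main result}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
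We apply Sections~\ref{sec:features} and~\ref{sec:planting} with $\delta/2$ in place of $\delta$. Let $c\le\eta/2$ be a small constant. For each integer $1\le j\le N^{1/9}/3$, let
\[
\cD_j=\{\Delta:\nsp\Delta\le2c,\ \nfr\Delta\le2cj\}.
\]
The norm $\nfr\cdot$ is Euclidean. Its standard Gaussian vector has blocks $\sqrt{d_\ell}\,W_{\ell,i}$ and $\sqrt m\,u$, where $W_{\ell,i}$ and $u$ have iid $\cN(0,1)$ entries. The norm $\nsp\cdot$ of this vector is $\max\{\max_{\ell,i}\|W_{\ell,i}\|,\|u\|\}$, which has expectation $O(\sqrt m)$ by (F1). By (F5), $\cD_j$ contains a $j/(L\sqrt m)$-net $\cD'_j$ with respect to $\nsp\cdot$, with $\log|\cD'_j|=O(c^2m^2)$. Fix $c$ so that this is at most $c_1m^2/2$.

Let $E$ be the set of all $\theta_0$ with $\nsp{\theta_0}\le L_0$ such that, for every $j$ and every $\Delta'\in\cD_j'$, the function $H_{\theta_0+\Delta'}$ is not $(3j,K)$-flat. By Lemma~\ref{lem:good} and Theorem~\ref{thm:rare},
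\[
\Pr[\theta_0\in E]\ge\Pr[\cG]-Ne^{-c_1m^2/2}\ge1/2.
\]
We claim that if $\theta_0'\in E$ and $\theta\in\theta_0'+\cD_j$, then for every $\alpha$,
\begin{equation}\label{eq:uniform}
\mu(H_\theta\le\alpha)\ge\delta/2\quad\Longrightarrow\quad\mu(H_\theta\le\alpha-j)\ge e^{-9Kj^2}.
\end{equation}
Indeed, by Lemma~\ref{lem:lip} there is $\theta'\in\theta_0'+\cD'_j$ with $|H_\theta-H_{\theta'}|\le j$ on $\cB$. Then $\mu(H_{\theta'}\le\alpha+j)\ge\delta/2$. Since $H_{\theta'}$ is not $(3j,K)$-flat, $\mu(H_{\theta'}\le\alpha-2j)\ge e^{-9Kj^2}$. This implies \eqref{eq:uniform}.

We now improve the probability $1/2$. By (F2), with probability at least $1-e^{-c^2d_{\min}/8}$ there is $\theta_0'\in E$ with $\|\theta_0-\theta_0'\|\le c\sqrt{d_{\min}}$. By \eqref{eq:norms}, $\nsp{\theta_0-\theta_0'}\le\nfr{\theta_0-\theta_0'}\le c$. Let $\theta$ and $r$ be as in the theorem, and take $j=\lceil r/c\rceil$. Then $j\le N^{1/9}/3$ for large $N$. Moreover $\nsp{\theta-\theta_0'}\le2c$ and $\nfr{\theta-\theta_0'}\le r+c\le2cj$, so \eqref{eq:uniform} applies.

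The measures $\mu$ and $\cN(x_*,\nu^2I_N)$ differ by at most $2e^{-N/2}$ on every set. This is less than both $\delta/2$ and $e^{-9Kj^2}/2$. Since $r\le j\le2r/c$, the claim for $H_\theta$ follows. The map $u\mapsto-u$ preserves the law of $\theta_0$ and both norms, which gives the claim for $-H_\theta$. Decreasing $c$ puts the total failure probability in the stated form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusion of Theorem~\ref{thm:tails} with $\delta/4$ in place of $\delta$, and denote its constants by $c$ and $C_2$. Fix $\theta$ with $\nsp{\theta-\theta_0}\le c$. We may assume $r(\theta)\le N^{1/10}$. Let $\alpha$ be the smallest number with $\Pr[H_\theta(X)\le\alpha]\ge\delta/4$. Then $H_\theta(X)\ge\alpha$ with probability at least $1-\delta/4$.

Let $J=\{\min\{2^ir(\theta),N^{1/10}\}:i\ge0\}$. For $r'\in J$, the set $\{H_\theta\le\alpha-r'\}$ has probability at least $e^{-C_2r'^2}$. By (F2), it contains a point within distance $\nu(\sqrt{2C_2}+C_3)r'$ of $X$, except with probability $e^{-C_3^2r'^2/2}$. For a large constant $C_3$, these probabilities sum over $J$ to at most $\delta/4$.

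Every $r\in[r(\theta),N^{1/10}]$ has some $r'\in J$ with $r\le r'\le2r$. So with probability at least $1-\delta/2$, for every such $r$ there is $x^-$ with
\[
\|x^--X\|\le2(\sqrt{2C_2}+C_3)r,\qquad H_\theta(x^-)\le\alpha-r\le H_\theta(X)-r.
\]
The same argument for $-H_\theta$ gives $x^+$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For item 1, consider the set of $x_*$ for which the conclusion of Theorem~\ref{thm:main} fails. Its expected measure is at most $e^{-cd_{\min}}$. By Markov's inequality, its measure exceeds $\delta$ with probability at most $e^{-cd_{\min}}/\delta$.

For item 2, take a union bound over a $\delta\nu$-net of the ball of radius $\sqrt N$. There is such a net of size $e^{O(N\log N)}$. Moving the center by $\delta\nu$ changes $\cN(x_*,\nu^2I_N)$ by at most $\delta$ in total variation.

For item 3, a gradient flow satisfies $\int_0^T\|\dot\theta_s\|^2ds=\cL(\theta_0)-\cL(\theta_T)\le\cL(\theta_0)$. By Cauchy--Schwarz, $\|\theta_T-\theta_0\|^2\le T\cL(\theta_0)\le c^2d_{\min}$. By \eqref{eq:norms}, $\nsp{\theta_T-\theta_0}\le\nfr{\theta_T-\theta_0}\le c$.
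\end{proof}

\end{document}
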